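\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\def\de{{\rm d}}
\def\I{\mathcal{I}}
\def\E{\mathcal{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Efficient change point estimation for the telegraph process observed at an arbitrary frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A particle moves on the line at constant speed and reverses its direction at the events of a Poisson process. The rate of this process undergoes a small shift at an unknown time, which has to be estimated from equally spaced positions. We construct an estimator without tuning parameters and derive its asymptotic distribution with no restriction on the sampling mesh. The condition required on the size and the position of the shift is also necessary, in the minimax sense. A second estimator attains the local asymptotic minimax bound, constant included. Neither the rates nor the speed need to be known.
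\end{abstract}

\section{Introduction}

The telegraph process of Goldstein (1951) and Kac (1974) is the random motion
\begin{equation}
X(t)=v\int_0^t\sigma(s)\,\de s,\qquad \sigma(s)=\sigma(0)(-1)^{N(s)},
\end{equation}
where $v>0$, $N$ is a Poisson process and $\sigma(0)$ is an independent symmetric sign. Its law can be written in terms of Bessel functions (see e.g. Orsingher, 1990). The estimation of a constant rate $\lambda$ from the positions $X(i\Delta)$, $i\le n$, was studied by De Gregorio and Iacus (2008) and Iacus and Yoshida (2009). Versions with an added Brownian noise are treated as hidden Markov models by B\"auerle {\it et al.} (2016) and, at high frequency, by Cheng (2026).

De Gregorio and Iacus (2007) let the rate pass from $\lambda_1$ to $\lambda_2$ at time $\tau n\Delta$. They applied the least squares method of Bai (1994) to the indicators of the sampling intervals which contain a reversal. Their main theorem assumes that $\tau\in(0,1)$ is fixed, $v$ is known, $\Delta\to0$, $\lambda_2-\lambda_1\to0$ and $n\Delta(\lambda_2-\lambda_1)^2/\log n\to\infty$. It states that the normalized error converges in law to
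$$\hat x=\arg\max_x Z(x),\qquad Z(x)=\exp\{W(x)-|x|/2\},$$
where $W$ is a two-sided Brownian motion. We know of no later improvement for this model. The hypothesis $\Delta\to0$ matters for that method. An indicator carries Fisher information $a^2/(e^a-1)$ about $\log\lambda$, where $a=\lambda\Delta$, and with high probability all the indicators are equal when $a-\log n\to\infty$.

More is known in neighbouring models. Dachian and Yang (2015) obtained efficient estimators of a small jump in the intensity of a fully observed Poisson process, and Iacus and Yoshida (2012) treated a change in the volatility of a diffusion. For a shift in the mean of independent sub-Gaussian variables, Verzelen {\it et al.} (2023) found the optimal localization rate and, up to a factor $1+o(1)$, the uniform detection threshold. These results do not cover the sampled telegraph process, whose increments are dependent and range from rare events ($a\to0$) to nearly Gaussian variables ($a\to\infty$).

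In this paper the mesh, the rates and $\tau$ are arbitrary sequences. Let $\delta=\log(\lambda_2/\lambda_1)$, let $\I\asymp\min(a,1)$ be the Fisher information about $\log\lambda$ per observed position, and let $\E=n\tau(1-\tau)\I\delta^2$. Our only hypothesis is
\begin{equation}\label{H}
\delta\to0,\qquad \sqrt{\E}-\sqrt{2\log\log\frac{1}{\max\{\tau(1-\tau),|\delta|\}}}\ \to\ +\infty .
\end{equation}
Under \eqref{H} we construct estimators $\hat\tau$ and $\tilde\tau$ such that (Theorem \ref{main})
$$n\I\delta^2(\hat\tau-\tau)\stackrel{d}{\to}\hat x,\qquad
n\I\delta^2(\tilde\tau-\tau)\stackrel{d}{\to}\tilde x=\frac{\int xZ(x)\,\de x}{\int Z(x)\,\de x}.$$
For fixed $\tau$, the second condition in \eqref{H} is just $\E\to\infty$. In general it is sharp to within an additive constant: if the difference in \eqref{H} stays bounded above, no estimator is uniformly consistent (Theorem \ref{nec}). Moreover $\tilde\tau$ is locally asymptotically minimax at every mesh, even among estimators which know both rates (Theorem \ref{eff}). The assumption $\delta\to0$, which produces the Brownian limit, is kept; shifts of fixed size are not considered.

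We apply least squares to likelihood scores, a classical device (see Horv\'ath and Parzen, 1994). The iterated logarithm penalty is adapted from Verzelen {\it et al.} (2023), and the averaging which defines $\tilde\tau$ imitates the Bayes estimators of Ibragimov and Has'minskii (1981). The main difficulty is to control the scores uniformly in $a\in(0,\infty)$. We show that the filter of the hidden direction is holomorphic in the whole half-plane ${\rm Re}\,a>0$ and contracts the hyperbolic metric of the disc. Complex contractions of filters were used, near the real parameters, by Han {\it et al.} (2009).

Section \ref{sec:model} introduces the estimators and studies the scores. Section \ref{sec:cons} deals with consistency and with the necessity of \eqref{H}. The limit laws and the efficiency bound are in Section \ref{sec:dist}, and Section \ref{sec:vel} removes the knowledge of $v$.

\section{Observation scheme and penalized least squares estimator}\label{sec:model}

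We observe $X(i\Delta)$, $i=0,\dots,n$. The rate of $N$ is $\lambda_1$ up to time $\theta_0$ and $\lambda_2\ne\lambda_1$ afterwards. All the parameters may depend on $n$, and $v$ is known until Section \ref{sec:vel}. Put
$$\eta_i=X(i\Delta)-X((i-1)\Delta),\quad y_i=\frac{\eta_i}{v\Delta},\quad r_i=\sqrt{1-y_i^2},\quad \sigma_i=\sigma(i\Delta),$$
$$k_0=\lfloor\theta_0/\Delta\rfloor\in\{1,\dots,n-1\},\quad \tau=k_0/n,\quad a_j=\lambda_j\Delta=e^{\beta_j},$$
and $h_k=k(n-k)/n$, $h=h_{k_0}$. The function $\psi(s)=\sqrt{2\log\log s}$, $s\ge3$, is Lipschitz in $\log s$. Constants $C$ and the symbols $O$, $O_p$, $\asymp$ are uniform in the mesh and the rates. A dot denotes differentiation in the logarithm of the rate.

Suppose for the moment that the rate is constant, with $\lambda\Delta=a=e^\beta$. The pairs $(\sigma_{i-1}y_i,\sigma_{i-1}\sigma_i)$ are i.i.d., and hence so are the $|y_i|$. Given $\sigma_{i-1}=s$, the pair $(\sigma_i,y_i)$ has mass $e^{-a}$ at $(s,s)$. Given also a positive number of reversals, $(1+sy_i)/2$ has a beta law. Summing over this number gives, for $|y|<1$ and $r=\sqrt{1-y^2}$, the classical densities
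\begin{equation}\label{kernel}
\frac{ae^{-a}}2\,\frac{1+sy}{r}I_1(ar)\ \ \text{ for }\sigma_i=s,\qquad
\frac{ae^{-a}}2 I_0(ar)\ \ \text{ for }\sigma_i=-s,
\end{equation}
where $I_0,I_1$ are the modified Bessel functions. Let $\rho=I_1/I_0$ and $q=(1-\rho)/(1+\rho)$. If $\sigma_{i-1}$ has mean $u$, the density of $y_i$ with respect to Lebesgue measure plus unit masses at $\pm1$ is
$$p_\beta(y|u)=\begin{cases}
\frac12e^{-a}(1+uy),&|y|=1,\\
\frac12ae^{-a}I_0(ar)\{1+(1+uy)\rho(ar)/r\},&|y|<1.
\end{cases}$$
The conditional mean of $\sigma_i$ given $y_i=y$ is $U_\beta(u,y)=y$ if $|y|=1$, and otherwise
\begin{equation}\label{filter}
U_\beta(u,y)=\frac{(u+y)\rho(ar)-ur}{r+(1+uy)\rho(ar)}=T_c\bigl(-q(ar)T_c(u)\bigr),
\end{equation}
where $T_c(u)=(u+c)/(1+cu)$ and $c=y/(1+r)$. The second equality follows from $y=2c/(1+c^2)$ and $r=(1-c^2)/(1+c^2)$. For a trial value $b$ of $\beta$, a {\it filter} and its {\it scores} are defined from a starting value by
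\begin{equation}\label{score}
u_i(b)=U_b(u_{i-1}(b),y_i),\qquad s_i(b)=\frac{\de}{\de b}\log p_b(y_i|u_{i-1}(b)).
\end{equation}
The scores do not change if all the data and the starting value change sign. Since $\sigma$ has covariance $e^{-2\lambda|t|}$, we also have
\begin{equation}\label{phi}
Ey_i^2=\phi(a):=2\int_0^1(1-s)e^{-2as}\,\de s=\frac1a-\frac{1-e^{-2a}}{2a^2}.
\end{equation}

We can now define the estimators. Let $\hat\beta$ solve $\phi(e^{\hat\beta})=n^{-1}\sum y_i^2$; this is the moment estimator of De Gregorio and Iacus (2008), computed as if there were no change. Run \eqref{score} from $u_0=0$ and put
$$Y_i=s_i(\hat\beta),\qquad \hat\I=\frac1n\sum_{i=1}^nY_i^2 .$$
For any sequence $f$ write $S_k(f)=\sum_{i=1}^kf_i$ and $D_k(f)=\frac knS_n(f)-S_k(f)$, and set
$$V_k=\frac{D_k(Y)}{\sqrt{\hat\I h_k}},\qquad g_k=\psi\bigl(\min\{n/h_k,\,3+\hat\I h_k\}\bigr).$$
Least squares would maximize $|V_k|$. We use instead
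\begin{equation}\label{est}
\hat k=\arg\max_{k:\ \hat\I h_k\ge1}\{|V_k|-g_k\},\qquad
\tilde k=\frac{\sum_k k\exp(V_{\hat k}V_k)}{\sum_k\exp(V_{\hat k}V_k)},
\end{equation}
where the sums run over $|k-\hat k|\le h_{\hat k}/4$. Finally $\hat\tau=\hat k/n$ and $\tilde\tau=\tilde k/n$. Ties and undefined cases are resolved arbitrarily.

In the four lemmas below the rate is constant, $m=\min(a,1)$, and $(y_i)_{i\in\mathbb Z}$ is the two-sided stationary sequence. A filter is reset whenever $|y_i|=1$, so there is a stationary filter. We reserve the symbol $s_i$ for its scores and put
$$\xi_i=s_i(\beta),\quad \I(a)=E\xi_0^2,\quad \chi_i=\mathbf 1_{\{|y_{i-1}y_i|<1\}},\quad F_i=ay_i^2+\chi_i .$$
An index $i$ is called {\it good} if $|y_i|=1$ or $ar_i\ge1$, and $\nu_{j,i}$ is the number of good indices in $(j,i-2]$.

\begin{lemma}\label{L1}
There are absolute constants $q_0,\vartheta\in(0,1)$ with the following property. Let $s_i'$, $i>j$, be the scores of a filter started at time $j$ from a constant in $[-1,1]$. Then $s_i$ and $s_i'$ are holomorphic in the disc $|b-\beta|\le1/2$, where
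\begin{equation}\label{forget}
|s_i(b)|\le CF_i,\qquad |s_i'(b)-s_i(b)|\le C\chi_iq_0^{\nu_{j,i}}.
\end{equation}
If the starting value is the output of a filter run on other data, the same holds with $\chi_{j+1}$ replaced by $1$. For $p\ge1$ and $\Xi_j=\sum_{i>j}\chi_iq_0^{\nu_{j,i}}$,
\begin{equation}\label{mom}
EF_i^p\le C_pm,\qquad E(\chi_iq_0^{\nu_{j,i}})^p\le Cm\vartheta^{i-j},\qquad E\,\Xi_j^p\le C_pm .
\end{equation}
\end{lemma}

\begin{proof}
The product formula for $I_0$ gives $\rho(z)=\sum_l2/(z+\alpha_l^2/z)$, where the $\alpha_l$ are the positive zeros of the Bessel function of order zero. Hence ${\rm Re}\,\rho(z)>0$ and $|q(z)|<1$ for ${\rm Re}\,z>0$. In the sector $|\arg z|\le1$, Hankel's expansion gives
\begin{equation}\label{hankel}
z(1-\rho(z))=\tfrac12+O(1/|z|),\qquad |z|\to\infty .
\end{equation}
Thus $z(1-\rho(z))$ is bounded in the sector, and $|q|\le q_0<1$ on its part $|z|\ge1/e$.

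The maps $T_c$ are automorphisms of the unit disc. By \eqref{filter} and induction, each $u_i$ is either a constant $\pm1$ or a holomorphic map of the strip $|{\rm Im}\,b|<\pi/2$ into the open disc. With $z_i=e^br_i$ we have
\begin{equation}\label{explicit}
s_i(b)=-e^b(1-r_i)+\mathbf 1_{\{|y_i|<1\}}\{1-z_i(1-\rho(z_i))\}+\dot L_i(b).
\end{equation}
Here $L_i=\log\{1+(1+u_{i-1}y_i)\rho(z_i)/r_i\}$ if $|y_i|<1$. If $|y_i|=1$, then $L_i=\log(1+u_{i-1}y_i)$, to be read as $0$ when $u_{i-1}\equiv\pm1$. A product of two numbers with positive real part avoids $(-\infty,0]$. So $L_i$ is holomorphic in the strip and $|{\rm Im}\,L_i|<\pi$, and Schwarz's lemma gives $|\dot L_i|\le C$ for $|{\rm Im}\,b|\le1$. If $\chi_i=0$, then $u_{i-1}$ is constant and $\dot L_i=0$. Since $1-r_i\le y_i^2$, the first bound in \eqref{forget} follows. The same argument applies to $s_i'$, and proves the second bound when $\chi_i=0$ or $\nu_{j,i}=0$.

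Let now $\nu_{j,i}\ge1$ and $|b-\beta|\le1$. For the hyperbolic metric $|\de u|/(1-|u|^2)$, the map $T_c$ is an isometry and $u\mapsto-qu$ is $|q|$-Lipschitz. After the first good index the two filters coincide or lie in $T_c(\{|u|\le q_0\})$, a set of bounded diameter. No later step increases their distance, and each good step merges them or contracts it by the factor $q_0$. At time $i-1$ they therefore coincide or are within distance $Cq_0^{\nu_{j,i}}$. As a function of $u_{i-1}$, $L_i$ maps the disc holomorphically into $|{\rm Im}\,L|<\pi$, so it is $C$-Lipschitz for the hyperbolic metric by the Schwarz--Pick lemma. Hence $|L_i-L_i'|\le Cq_0^{\nu_{j,i}}$, and Cauchy's estimate completes the proof of \eqref{forget}.

With $w=\sqrt{a^2+t^2}$, the Feynman--Kac formula for the chain $\sigma$ gives
$$Ee^{ty_i}=e^{-a}\Bigl(\cosh w+\frac aw\sinh w\Bigr)\le e^{t^2/(2a)} .$$
So $ay_i^2$ has bounded moments. Also $ay_i^2\le a$ and $E\chi_i\le2m$, whence $EF_i^p\le C_pm$. Indices are good independently, with probability at least $e^{-2}$. This is clear if $a\le2$, while for $a\ge2$ Markov's inequality and \eqref{phi} give $P(r_i\ge1/2)\ge1/3$. As $\chi_i$ is independent of $\nu_{j,i}$, the second bound in \eqref{mom} holds. The third follows from Minkowski's inequality.
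\end{proof}

By Cauchy's estimates, the bounds \eqref{forget} extend to the first two derivatives on $|b-\beta|\le1/4$.

\begin{lemma}\label{L2}
The $\xi_i$ are martingale differences, $E\dot s_0(\beta)=-\I(a)$, and
\begin{equation}\label{info}
\frac{a^2}{e^a-1}\le\I(a)\le a .
\end{equation}
For $a\ge1$ and $\xi_i^*=\frac12(1-y_i^2/\phi(a))$,
\begin{equation}\label{coarse}
\|\xi_0-\xi_0^*\|_2+|\I(a)-\tfrac12|\le Ca^{-1/2}.
\end{equation}
In particular $\I(a)\asymp m$. Finally, for $|d|\le1$,
\begin{equation}\label{holder}
|\I(ae^d)/\I(a)-1|\le C|d|^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Given the past, $y_i$ has density $p_\beta(\cdot|u_{i-1}(\beta))$. For every real $b$, $p_b(\cdot|u_{i-1}(b))$ is a probability density. Differentiating its integral twice, which \eqref{forget} allows, gives the first two claims. Since $p_b(y|u)+p_b(-y|u)$ does not depend on $u$, we obtain in the same way
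\begin{equation}\label{cov}
E[\xi_0f(|y_0|)]=\frac{\de}{\de\beta}E_\beta f(|y_0|)
\end{equation}
for bounded $f$. Taking $f=\mathbf 1_{\{1\}}$ and using the Cauchy--Schwarz inequality gives the lower bound in \eqref{info}.

Let $s_l'$ be the scores of the filter started from $u_0=0$, and $\I^{(l)}=Es_l'(\beta)^2$. By Lemma \ref{L1}, $|\I^{(l)}-\I(a)|\le Cm\vartheta^{l/2}$. The sum $\sum_{l\le k}\I^{(l)}$ is the Fisher information of $y_1,\dots,y_k$, which is at most the information $ka$ of the whole path. Letting $k\to\infty$ gives the upper bound.

Let $a\ge1$. When $|y_0|+1/a$ is small, \eqref{hankel} gives $L_0=\log2+O(|y_0|+1/a)$ on $|b-\beta|\le1$. By \eqref{hankel}, \eqref{explicit} and Cauchy's estimate,
$$\xi_0=\tfrac12(1-ay_0^2)+O(|y_0|+a^{-1}+ay_0^4).$$
This remains true when $|y_0|+1/a$ is not small, because the last two terms of \eqref{explicit} are bounded. As $1/\phi(a)=a+O(1)$, we get $\|\xi_0-\xi_0^*\|_2\le Ca^{-1/2}$. By \eqref{cov} and \eqref{phi}, $E\xi_0\xi_0^*=\frac12+O(1/a)$, and \eqref{coarse} follows.

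Lastly, by H\"older's inequality and \eqref{mom},
$$\Bigl|\frac{\de\I^{(l)}}{\de\beta}\Bigr|=\Bigl|E\Bigl[2s_l'\dot s_l'+s_l'^2\sum_{i\le l}s_i'\Bigr]\Bigr|\le Clm .$$
Hence $|\I(ae^d)-\I(a)|\le Cm(l|d|+\vartheta^{l/2})$, and we take $l=\lceil|d|^{-1/2}\rceil$.
\end{proof}

\begin{lemma}\label{L3}
Let $A_k=\{1,\dots,k\}$ for all $k$, or $A_k=\{1-k,\dots,0\}$ for all $k$. If $f_i$ is one of $\xi_i^2$, $\dot s_i(\beta)$, $F_i$, then ${\rm Var}\sum_{A_k}f_i\le Cmk$ and
\begin{equation}\label{lln}
\sup_k\ (1+mk)^{-3/4}\Bigl|\sum_{i\in A_k}(f_i-Ef_0)\Bigr|=O_p(1).
\end{equation}
On an enlarged probability space there is a standard Brownian motion $B$ such that
\begin{equation}\label{sip}
\sup_k\ (1+mk)^{-2/5}\Bigl|\sum_{i\in A_k}\xi_i-B(k\I(a))\Bigr|=O_p(1).
\end{equation}
\end{lemma}

\begin{proof}
Treating positive and negative parts separately, we may assume $f_i\ge0$. The $F_i$ are $1$-dependent. In the other cases let $f_i'$ be computed from the filter started at $u_0=0$. It is a function of $\sigma_0y_1,\dots,\sigma_0y_i$, so it is independent of $f_0$. Lemma \ref{L1} gives $\|f_0\|_2\le C\sqrt m$ and $\|f_i-f_i'\|_2\le C\sqrt m\,\vartheta^{i/4}$. Thus $|{\rm Cov}(f_0,f_i)|\le Cm\vartheta^{i/4}$, and the variance bound follows.

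Let $K_l=\lceil l^4/m\rceil$. By Chebyshev's inequality, outside an event of probability $C/M^2$, the centred sum at $k=K_l$ is at most $Ml^3$ in absolute value for every $l\ge1$. Between $K_l$ and $K_{l+1}$ the sum is monotone and its mean grows by at most $C(1+l^3)$. This proves \eqref{lln}.

For the forward sums we use Skorokhod's embedding of martingales (Hall and Heyde, 1980, Theorem A.1). It gives $\sum_{i=1}^k\xi_i=B(t_1+\dots+t_k)$, where $t_i\ge0$, the $t_i-\xi_i^2$ are martingale differences, and $Et_i^2\le CE\xi_i^4\le Cm$. Hence ${\rm Var}\sum_{i\le k}t_i\le Cmk$, and the preceding argument proves \eqref{lln} for the $t_i$, whose mean is $\I(a)$. By the Borel--Cantelli lemma,
$$\sup_{s,t\ge0}\frac{|B(t)-B(s)|}{(1+|t-s|)^{1/2}\log(2+s+t)}<\infty\quad\text{a.s.}$$
Since $3/8<2/5$, \eqref{sip} follows.

For the backward sums, observe that the kernel \eqref{kernel} is a symmetric matrix in $(\sigma_{i-1},\sigma_i)$. So the density of $(y_{1-k},\dots,y_0)$ is invariant under reversal of its arguments, and $(y_{1-i})_i$ has the law of $(y_i)_i$. Compute the logarithmic derivative of this density in the two orders. By \eqref{forget}, $\sum_{A_k}\xi_i$ differs from the $k$-th forward sum of the reversed sequence by at most $C\,\Xi_{-k}+O_p(1)$, with the last term independent of $k$. It remains to note that, by \eqref{mom} with $p=5$,
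$$\sum_{k\ge1}P\bigl(\Xi_{-k}>M(1+mk)^{2/5}\bigr)\le CM^{-5}.\qedhere$$
\end{proof}

\begin{lemma}\label{L4}
Let $a$, $K$, $d$ vary so that $d\to0$ and $d^2K\I(a)\le\log(1/|d|)$. For the observation $(\sigma_0,y_1,\dots,y_K,\sigma_K)$, the log-likelihood ratio of $\beta+d$ to $\beta$ equals, under $\beta$,
$$d\sum_{i=1}^K\xi_i-\tfrac12d^2K\I(a)+o_p(1).$$
\end{lemma}

\begin{proof}
Start the filter from $u_0=\sigma_0$. The likelihood is proportional to $(1+\sigma_Ku_K(b))\prod_ip_b(y_i|u_{i-1}(b))$. The first factor is constant or has positive real part in the strip, so its logarithmic derivative is bounded for real $b$. By \eqref{forget}, the derivative of the log-likelihood is $\sum_{i\le K}s_i(b)+O_p(1)$, uniformly near $\beta$. Integrate from $\beta$ to $\beta+d$ and apply Taylor's formula and \eqref{lln}. The remainder is $O_p(|d|+d^2(1+mK)^{3/4}+|d|^3(1+mK))=o_p(1)$.
\end{proof}

\begin{remark}\label{reveal}
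Suppose that two models differ only by the value of a constant rate on one time interval, and add to the data the positions and directions at its endpoints. By the Markov property the likelihood ratio is then the one in Lemma \ref{L4}. Apply this to $[k_0\Delta,\theta_0]$, with $K=1$. When $\delta\to0$ the ratio tends to $1$ in probability, so moving the change from $\theta_0$ to $k_0\Delta$ alters the law of the data by $o(1)$ in total variation. We therefore assume from now on that $\theta_0=k_0\Delta$.
\end{remark}

\section{The consistency threshold}\label{sec:cons}

We return to the model with a change. Let $J_1=\{1,\dots,k_0\}$ and $J_2=\{k_0+1,\dots,n\}$. Let $a$ be the parameter $a_j$ of the longer segment ($a_2$ in case of a tie), and put
$$\I=\I(a),\quad\omega=\I\delta^2,\quad\E=\omega h,\quad R=\min\{n/h,1/|\delta|\},\quad G=\psi(R).$$
Condition \eqref{H} says that $\delta\to0$ and $\Gamma:=\sqrt\E-G\to\infty$. It implies $\E\to\infty$. Since $|\delta|^{1/3}G\to0$, it also implies
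\begin{equation}\label{kappa}
\kappa:=1+|\delta|^{1/3}\sqrt\E=o(\Gamma).
\end{equation}
By \eqref{holder} and the same argument, it is immaterial which of $\I(a_1)$, $\I(a_2)$ is used in \eqref{H}.

We realize the data from two independent stationary processes with rates $\lambda_1$ and $\lambda_2$. The first is used on $J_1$. The second is used on $J_2$, multiplied by the sign which makes the directions agree at time $k_0\Delta$. For $i\in J_j$, the symbols $s_i,\xi_i,\xi_i^*,F_i$ refer to the $j$-th stationary process. An interval $A\subset J_j$ is called {\it anchored} if it shares an endpoint with $J_j$.

\begin{lemma}\label{L5}
Assume \eqref{H}. Put $d_j=\beta_j-\hat\beta$ and define $e_i$ by
\begin{equation}\label{dec}
Y_i=\xi_i+\I d_j+e_i,\qquad i\in J_j .
\end{equation}
Then
\begin{equation}\label{pilot}
d_j=O_p(|\delta|),\qquad d_j^2\,\I|J_j|=O_p(\E),\qquad \hat\I/\I-1=O_p\bigl(\sqrt{|\delta|h/n}\bigr),
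\end{equation}
and, simultaneously for all anchored $A\subset J_j$,
\begin{equation}\label{rem}
\Bigl|\sum_{i\in A}e_i\Bigr|\le O_p(1)\bigl(1+|\delta|^{1/3}|d_j|\,\I|A|\bigr).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{phi}, $-a\phi'(a)\asymp\min(a,1/a)$, and we have ${\rm Var}\,y_i^2\le C\min(a,a^{-2})$. The $y_i^2$ are independent and their average has mean $\tau\phi(a_1)+(1-\tau)\phi(a_2)$. As $n\I\to\infty$, Chebyshev's inequality and the mean value theorem give
$$|d_j|\le C|\delta|(1-|J_j|/n)+O_p((n\I)^{-1/2}).$$
This implies the first two relations in \eqref{pilot}.

By Lemma \ref{L1}, $\sum_{J_j}|Y_i-s_i(\hat\beta)|=O_p(1)$. With probability tending to one we also have $s_i(\hat\beta)=\xi_i-d_j\dot s_i(\beta_j)+O(d_j^2F_i)$. Writing $w=1+\I|A|$ and using \eqref{holder} and \eqref{lln}, we find
$$\Bigl|\sum_Ae_i\Bigr|\le O_p(1)\bigl(1+|d_j|w^{3/4}+|d_j||\delta|^{1/2}w\bigr).$$
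Since $w^{3/4}\le|\delta|^{1/3}w+|\delta|^{-1}$, \eqref{rem} follows.

The same expansion gives $\sum_{i\le n}(Y_i-\xi_i)^2=O_p(\E)$, where $\E=n\I\,\delta^2h/n$. The shorter segment has at most $2h$ elements, so Lemma \ref{L3} and \eqref{holder} give
$$\frac1{n\I}\sum_{i\le n}\xi_i^2=1+O(|\delta|^{1/2}h/n)+O_p((n\I)^{-1/2}).$$
The triangle inequality in $\mathbb R^n$ yields the last relation in \eqref{pilot}.
\end{proof}

\begin{theorem}\label{cons}
Under \eqref{H} we have $\hat k-k_0=o_p(h)$ and $V_{\hat k}/\mu\stackrel{p}{\to}1$, where $\mu=\delta\sqrt{\I h}$.
\end{theorem}

\begin{proof}
We work on the event $\frac12\le\hat\I/\I\le2$. All bounds are uniform over the indices with $\hat\I h_k\ge1$, which include $k_0$ for large $n$. Put
$$V_k^\circ=\frac{D_k(Y)}{\sqrt{\I h_k}},\qquad M_k=\frac{D_k(\xi)}{\sqrt{\I h_k}},\qquad \ell_k=\Bigl|\log\frac{k(n-k_0)}{k_0(n-k)}\Bigr| .$$
Since $d_2-d_1=\delta$, the middle term of \eqref{dec} contributes exactly $\mu e^{-\ell_k/2}$ to $V_k^\circ$. For any sequence $f$,
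\begin{equation}\label{split}
\frac{|D_k(f)|}{\sqrt{\I h_k}}\le\frac{|S_k(f)|}{\sqrt{\I k}}+\frac{|S_n(f)-S_k(f)|}{\sqrt{\I(n-k)}}.
\end{equation}
The interval $A=J_j\cap[1,k]$ is anchored and $|A|\le\sqrt{k|J_j|}$, and similarly for $J_j\cap(k,n]$. Hence \eqref{pilot} and \eqref{rem} give
\begin{equation}\label{global}
V_k^\circ=\mu e^{-\ell_k/2}+M_k+O_p(\kappa).
\end{equation}

We next bound $M_k$. The function $s\mapsto\psi^2(3+s)$ is positive, increasing and concave on $[0,\infty)$. So for $k\le n$,
\begin{equation}\label{concave}
|\delta|\min(1,h/k)\,\psi^2(3+\I k)\le|\delta|\,\psi^2(3+\E/\delta^2)\le C\kappa^2 .
\end{equation}
Concatenating the independent Brownian motions which \eqref{sip} provides for the two segments, we obtain a Brownian motion $B$ with
$$S_k(\xi)=B(c_k)+O_p(1)(1+\I k)^{2/5},\qquad c_k=\I(a_1)\min(k,k_0)+\I(a_2)(k-k_0)_+ .$$
By \eqref{holder}, $c_k/(\I k)=1+O(|\delta|^{1/2}\min(1,h/k))$. Kolmogorov's integral test (It\^o and McKean, 1965, Section 1.8), applied to $\psi+1$ at infinity and at zero, shows that
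$$\sup_{s\ge1/4}\Bigl\{\frac{|B(s)|}{\sqrt s}-\psi(3+s)\Bigr\}\quad\text{and}\quad
\sup_{0<s\le2}\Bigl\{\frac{|B(s)|}{\sqrt s}-\psi(8/s)\Bigr\}$$
are a.s. finite. Rescaling time by $n\I$ in the second supremum, we get
$$|B(c_k)|/\sqrt{c_k}\le\psi\bigl(\min\{8n\I/c_k,\,3+c_k\}\bigr)+O_p(1).$$
The first term on the right is $g_k+O(1)$ for $k\le n/2$, and $O(1)$ for $k\ge n/2$. By \eqref{concave}, $|S_k(\xi)|/\sqrt{\I k}$ is at most $g_k+O_p(\kappa)$ in the first case, and is $O_p(1)$ in the second. The backward version of \eqref{sip} gives the symmetric bounds for $S_n(\xi)-S_k(\xi)$. Thus \eqref{split} yields
\begin{equation}\label{noise}
|M_k|\le g_k+O_p(\kappa).
\end{equation}
If $\ell_k\le\log\E$, both $k/k_0$ and $(n-k)/(n-k_0)$ lie in $[1/\E,\E]$. On this range Brownian scaling and the first supremum above give also $M_k=O_p(\sqrt{\log\E})$.

By \eqref{pilot}, \eqref{noise} and \eqref{concave} with $k=n$, we have $V_k-V_k^\circ=O_p(\kappa)$. So \eqref{global} holds for $V_k$ as well. As $|\mu|=\sqrt\E$, it follows that
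\begin{equation}\label{far}
\max_{\ell_k>\log\E}\{|V_k|-g_k\}\le O_p(\kappa).
\end{equation}
On the other hand, for large $n$,
$$g_{k_0}^2\le\psi^2(3\E R^2)\le G^2+2\log(2+\log3\E),\qquad \E-G^2\ge\Gamma\sqrt\E .$$
Hence $\sqrt\E-g_{k_0}\ge\Gamma/3$. Since $M_{k_0}=O_p(1)$, we obtain $|V_{k_0}|-g_{k_0}\ge\Gamma/3-O_p(\kappa)$. By \eqref{kappa} and \eqref{far}, $\ell_{\hat k}\le\log\E$ with probability tending to one.

Finally, $|\log(h_k/h)|\le\ell_k$. So on the range $\ell_k\le\log\E$ we have
\begin{equation}\label{near}
V_k=\mu\{e^{-\ell_k/2}+o_p(1)\},\qquad |g_k-g_{k_0}|\le C\ell_k=o(|\mu|).
\end{equation}
Therefore $\ell_{\hat k}\stackrel{p}{\to}0$, which gives both statements.
\end{proof}

The next result shows that the second condition in \eqref{H} cannot be weakened. When it fails, no estimator is consistent over a finite family of models in all of which it fails. By time reversal it is enough to consider $\tau\le1/2$. We write $P_k$ for the law with rates $\lambda_1,\lambda_2$ and change at $k\Delta$, and $\Phi$ for the standard normal distribution function.

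\begin{theorem}\label{nec}
Let $\delta\to0$, $\tau\le1/2$ and $\sqrt\E-G\le z$ for a real constant $z$. Let $k^*$ be any sequence of estimators.

{\rm(i)} If $R$ is bounded and $k'=k_0+\lceil k_0/2\rceil$, then
$$\liminf_n\max_{k\in\{k_0,k'\}}P_k(|k^*-k|\ge k_0/4)>0.$$

{\rm(ii)} Let $R\to\infty$ and $Q=\lfloor\frac12\log_4R\rfloor$. For $0\le j<Q$, let $P^{(j)}$ be the law with change index $k_j=4^jk_0$, final rate $\lambda_2$ and shift $\delta_j=2^{-j}\delta$. All these models have the same value of $\sqrt\E-G$ up to $o(1)$, and
$$\limsup_n\min_{0\le j<Q}P^{(j)}(|k^*-k_j|\le k_j/2)\le\Phi(z)<1.$$
\end{theorem}

\begin{proof}
We add directions to the data as in Remark \ref{reveal}; this can only help the estimator.

(i) Here $\omega(k'-k_0)\le2\E$ is bounded. By Lemma \ref{L4}, $\log(\de P_{k'}/\de P_{k_0})=O_p(1)$ under $P_{k_0}$. So the total variation distance stays away from $1$, while the two events $\{|k^*-k|<k_0/4\}$ are disjoint.

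(ii) Put $s^2=\omega k_0=\I\delta_j^2k_j$. We have $\tau\le2/R$ and $k_j/n\le R^{-1/2}$. In the $j$-th model, $\E$ is replaced by $s^2(1-k_j/n)$ and $R$ by a number in $[R^{1/2},R^{5/4}]$. Since $s=O(G)$, both $\sqrt\E$ and $G$ change by $o(1)$, and $s\le G+z+o(1)$.

Let $P^\circ$ be the law with constant rate $\lambda_2$. Since $s^2=O(\log\log(1/|\delta|))$, Lemma \ref{L4}, \eqref{holder} and \eqref{sip} show that under $P^{(j)}$, uniformly in $j$,
$$\log(\de P^{(j)}/\de P^\circ)=s^2/2+s\mathcal N+o_p(1),$$
with $\mathcal N$ standard normal. Let $A_j=\{|k^*-k_j|\le k_j/2\}$ and $c=G^2/2-\sqrt G$. Splitting according to whether the log-likelihood ratio exceeds $c+1$, we get
$$P^{(j)}(A_j)\le\Phi(s/2-c/s)+e^{c+1}P^\circ(A_j)+o(1).$$
The first term increases with $s$, so it is at most $\Phi(z)+o(1)$. The $A_j$ are disjoint and $Q\asymp\log R=e^{G^2/2}$. Hence the average of the second term over $j$ is $O(e^{-\sqrt G})$, which tends to zero.
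\end{proof}

\section{Asymptotic distributions and efficiency}\label{sec:dist}

We come to the main result. The variables $\hat x$ and $\tilde x$ were defined in the Introduction.

\begin{theorem}\label{main}
For any sequences $\Delta$, $\lambda_1$, $\lambda_2$, $\theta_0$ satisfying \eqref{H},
\begin{equation}\label{limit}
n\I\delta^2\,(\hat\tau-\tau,\ \tilde\tau-\tau)\stackrel{d}{\to}(\hat x,\tilde x).
\end{equation}
The same holds with $\I\delta^2$ replaced by the statistic $V_{\hat k}^2/h_{\hat k}$.
\end{theorem}

\begin{proof}
We consider the window $|k-k_0|\le h/2$, on which all the remainders below are uniform. Put $x=\omega(k-k_0)$ and $\Lambda_k=\mu(V_k^\circ-V_{k_0}^\circ)$. With $f=\xi+e$, \eqref{dec} gives
$$\Lambda_k=-\E(1-e^{-\ell_k/2})+\delta\bigl\{\sqrt{h/h_k}\,D_k(f)-D_{k_0}(f)\bigr\}.$$
We have $|h_s-h|\le|s-k_0|$ and $\ell_k=|\int_{k_0}^k\de s/h_s|$. Hence $\ell_k\le1$, $\frac23|x|\le\E\ell_k\le2|x|$, and
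\begin{equation}\label{drift}
\E(1-e^{-\ell_k/2})\ge|x|/4,\qquad \E(1-e^{-\ell_k/2})=|x|/2+O(x^2/\E).
\end{equation}

Let $\bar f_j$ be the average of $f$ over $J_j$. Both $|S_n(f)|/n$ and $|D_{k_0}(f)|/h$ are at most $|\bar f_1|+|\bar f_2|$. So the second term of $\Lambda_k$ equals
$$-\delta\sqrt{h/h_k}\,\{S_k(f)-S_{k_0}(f)\}+O\bigl(|\delta||k-k_0|(|\bar f_1|+|\bar f_2|)\bigr).$$
By Lemma \ref{L5}, $\bar f_j=O_p(\sqrt{\I/h}+1/h+\I|\delta|^{4/3})=o_p(\I|\delta|)$, so the remainder is $o_p(1)|x|$. By \eqref{rem}, $\delta\{S_k(e)-S_{k_0}(e)\}=o_p(1)(1+|x|)$.

Now apply \eqref{sip} backwards from $k_0$ in $J_1$ and forwards from $k_0$ in $J_2$. The two Brownian motions are independent. After rescaling time by $\delta^2$ they form a two-sided Brownian motion $W$, depending on $n$, such that for $k\in J_j$
$$-\delta\{S_k(\xi)-S_{k_0}(\xi)\}=W\bigl(x\,\I(a_j)/\I\bigr)+O_p(|\delta|^{1/5})(1+|x|).$$
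Here $\I(a_j)/\I\to1$, and $\sqrt{h/h_k}=1+O(|x|/\E)$ is bounded. Since $W$ is continuous and $W(x)/x\to0$ at infinity, we conclude that
\begin{equation}\label{local}
\Lambda_k=W(x)-\E(1-e^{-\ell_k/2})+o_p(1)(1+|x|).
\end{equation}
By \eqref{drift}, $\Lambda_k-\log Z(x)\stackrel{p}{\to}0$ uniformly for bounded $x$, and on the whole window
\begin{equation}\label{tail}
\Lambda_k\le O_p(1)-|x|/8 .
\end{equation}

By Theorem \ref{cons} and \eqref{near}, with probability tending to one $\hat k$ lies in the window and $V_k$ has the sign of $\delta$ there. Then $\hat k$ maximizes $\Lambda_k-(\E\hat\I/\I)^{1/2}(g_k-g_{k_0})$. The last term is $O_p(|x|/\sqrt\E)$ by \eqref{near}, so it is absorbed in the remainder of \eqref{local}. The values of $x$ form a grid of mesh $\omega\to0$, and $Z$ has a.s. a unique maximum. Together with \eqref{tail}, this gives
\begin{equation}\label{c1}
\omega(\hat k-k_0)=\hat x+o_p(1),
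\end{equation}
where $\hat x$ is computed from $W$.

With probability tending to one, the range of summation in \eqref{est} is contained in the window and contains $\{|k-k_0|\le h/8\}$. By Theorem \ref{cons} the weights are proportional to $\exp(\alpha\Lambda_k)$, where $\alpha\stackrel{p}{\to}1$ does not depend on $k$. The Riemann sums $\omega\sum e^{\alpha\Lambda_k}$ and $\omega\sum xe^{\alpha\Lambda_k}$ approximate the corresponding integrals of $Z$ on bounded sets, and \eqref{tail} controls their tails. Hence
\begin{equation}\label{c2}
\omega(\tilde k-k_0)=\tilde x+o_p(1).
\end{equation}
This proves \eqref{limit}. Finally, $V_{\hat k}^2/(\omega h_{\hat k})\stackrel{p}{\to}1$ by Theorem \ref{cons}.
\end{proof}

\begin{remark}
Let $\tau$ be fixed and $\lambda_1,\lambda_2\to\lambda\in(0,\infty)$. If $\Delta\to0$, then $\I\sim\lambda\Delta$ by \eqref{info}, and the normalization in \eqref{limit} is $n\Delta(\lambda_2-\lambda_1)^2/\lambda$. This is the normalization of De Gregorio and Iacus (2007), and we only need it to diverge. If $\Delta\to\infty$, it becomes $n(\lambda_2-\lambda_1)^2/(2\lambda^2)$ by \eqref{coarse}. In every regime the error on $\theta_0$ is of order $(\Delta+1/\lambda)/\delta^2$.
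\end{remark}

It is known that $E\hat x^2=26$ (Terent'yev, 1968) and $E\tilde x^2=16\zeta(3)\approx19.23$ (Rubin and Song, 1995). We now show that the second value is optimal. For an estimator $k^*$ define the local risk
$$\mathcal R_n(k^*,M)=\max_{|k-k_0|\le M/\omega}E_k\min\{\omega^2(k^*-k)^2,\,4M^2\}.$$

\begin{theorem}\label{eff}
Assume \eqref{H}. For every sequence of estimators $k^*$, even depending on $\lambda_1$ and $\lambda_2$,
$$\liminf_{M\to\infty}\liminf_{n\to\infty}\mathcal R_n(k^*,M)\ \ge\ 16\zeta(3)\ =\ \lim_{M\to\infty}\lim_{n\to\infty}\mathcal R_n(\tilde k,M).$$
\end{theorem}

\begin{proof}
Every sequence $k=k_0+O(1/\omega)$ satisfies \eqref{H}, because $h_k/h=1+O(1/\E)$. By Theorem \ref{main}, $\mathcal R_n(\tilde k,M)\to E\min(\tilde x^2,4M^2)$. This proves the equality.

For the inequality we use the Bayesian argument of Ibragimov and Has'minskii (1981). We may project $\omega(k^*-k_0)$ on $[-M,M]$, after which the truncation of the loss plays no role. Let $\mathcal X$ be a finite regular grid of $[-M,M]$ containing $0$. For $x\in\mathcal X$ let $k(x)$ be $k_0+x/\omega$ rounded towards $k_0$, and add the directions $\sigma_{k(x)}$ to the data. By Remark \ref{reveal} and Lemma \ref{L4}, under $P_{k_0}$,
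$$\log\frac{\de P_{k(x)}}{\de P_{k_0}}=-\delta\{S_{k(x)}(\xi)-S_{k_0}(\xi)\}-\frac{|x|}2+o_p(1)=\log Z(x)+o_p(1).$$
The maximal risk is at least the Bayes risk for the uniform prior on $\mathcal X$. We apply Fatou's lemma twice, first as $n\to\infty$ and then as the grid is refined, and obtain
$$\liminf_n\mathcal R_n(k^*,M)\ge E\min_t\frac1{2M}\int_{-M}^M(t-x)^2Z(x)\,\de x .$$
The minimum is attained at the mean of the density proportional to $Z$ on $[-M,M]$. By the Cameron--Martin theorem, under $Z(x)\,\de P$ the process $Z(x+\cdot)/Z(x)$ has the law of $Z$. Substituting $x=Mw$, the right-hand side becomes
$$\frac12\int_{-1}^1E\left(\frac{\int_{-M(1+w)}^{M(1-w)}sZ(s)\,\de s}{\int_{-M(1+w)}^{M(1-w)}Z(s)\,\de s}\right)^2\de w .$$
By Fatou's lemma its lower limit as $M\to\infty$ is at least $E\tilde x^2$.
\end{proof}

\section{Application to an unknown velocity}\label{sec:vel}

In the data sets analysed by De Gregorio and Iacus (2007) the mesh is not small and $v$ is unknown. The first difficulty has been dealt with above. For the second we use the following rule. If $\max_i|\eta_i|$ is attained at least twice, compute \eqref{est} with $v=\max_i|\eta_i|/\Delta$. Otherwise compute \eqref{est} with $Y_i$ replaced everywhere by
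$$Y_i^*=\frac12\Bigl(1-\frac{n\eta_i^2}{\sum_l\eta_l^2}\Bigr),$$
which gives a penalized form of the cumulative sums of squares of Incl\'an and Tiao (1994).

\begin{theorem}
Under \eqref{H}, the estimators defined by this rule satisfy Theorem \ref{main}, and the second one attains the bound of Theorem \ref{eff}.
\end{theorem}

\begin{proof}
The $|y_i|$ are independent and their only atom is $1$. So a repeated maximum a.s. gives the true $v$. Passing to subsequences, we may assume that $a\le\frac12\log n$ for all $n$, or that $a>\frac12\log n$ for all $n$. In the first case the number of indices with $|y_i|=1$ in the longer segment is binomial with mean at least $\sqrt n/2$. Then $v$ is found with probability tending to one.

In the second case it suffices to prove \eqref{c1}, \eqref{c2} and Theorem \ref{cons} for the estimators based on $Y^*$, with the same $W$, since the choice made by the rule is then immaterial. For $i\in J_j$ we have $Y_i^*=\frac12(1-\gamma_j)+\gamma_j\xi_i^*$, where by \eqref{phi}
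$$\gamma_j=\phi(a_j)/\phi(e^{\hat\beta})=1-d_j+O_p(d_j^2+|d_j|/a).$$
Put $\epsilon_i=\xi_i^*-\xi_i$. By \eqref{coarse},
$$Y_i^*=\xi_i+\I d_j+e_i^*+\epsilon_i,\qquad e_i^*=(\gamma_j-1)\xi_i^*+O_p(d_j^2+|d_j|a^{-1/2}),$$
where the last term is constant on $J_j$. The $\xi_i^*$ are independent and centred, with bounded variance. By the H\'ajek--R\'enyi inequality their sums over anchored intervals $A$ are $O_p(1)|A|^{3/4}$. As in Lemma \ref{L5}, $e^*$ satisfies \eqref{rem} with $|\delta|^{1/3}+a^{-1/2}$ in place of $|\delta|^{1/3}$, and the bound on $\hat\I/\I-1$ acquires an extra term $O_p(a^{-1/2})$.

In each segment the $\epsilon_i$ are martingale differences with variance $O(1/a)$. By Doob's inequality, the largest absolute sum over the subintervals of a given interval of length $K$ has second moment $O(K/a)$. Summing over dyadic lengths and using \eqref{split}, we get
$$\max_k\frac{|D_k(\epsilon)|}{\sqrt{\I h_k}}=O_p\Bigl(\sqrt{\frac{\log n}a}\Bigr)=O_p(1),\qquad
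\max_k\frac{|\delta||S_k(\epsilon)-S_{k_0}(\epsilon)|}{1+\omega|k-k_0|}=O_p(a^{-1/2}).$$
The averages of $\epsilon$ over $J_1$ and $J_2$ are $O_p(h^{-1/2})=o_p(|\delta|)$.

Finally, $G$ and $\max_kg_k$ are $O(\sqrt{\log\log n})=o(\sqrt a)$. Hence the proof of Theorem \ref{cons} applies with $\kappa$ replaced by $\kappa+\sqrt{\E/a}$, which is still $o(\Gamma)$. The new terms contribute $o_p(1)(1+|x|)$ to \eqref{local}, so \eqref{c1} and \eqref{c2} hold. The statement on the risk follows as in Theorem \ref{eff}.
\end{proof}

\end{document}
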